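\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,parskip}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\ts}{\theta^{\star}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\tth}{\widetilde{\theta}}
\newcommand{\tb}{\widetilde{\beta}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\RepLinUCB}{\ensuremath{\mathtt{RepLinUCB}}}
\newcommand{\RepRidge}{\ensuremath{\mathtt{RepRidge}}}
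\newcommand{\ScalarUCB}{\ensuremath{\mathtt{ScalarRepUCB}}}
\newcommand{\algc}[1]{\hfill\(\triangleright\) {\footnotesize #1}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof for Replicable Linear Bandits\\ with UCB based Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Deb, Ghai, Singh and Banerjee: their linear bandit algorithm \RepLinUCB{} is $\rho$-replicable and has regret $\tO\big((d+\frac{d^3}{\rho})\sqrt T\big)$. The algorithm and its parameters are unchanged, and the constants are explicit. For the regret, we apply the inequality $1+\tr M\le\det(I+M)$ once per batch. This replaces the elliptical potential lemma, the comparison of stale and current norms, and the separate treatment of the last batch. For replicability, we follow a single execution and show that, with probability at least $1-\rho/2$, all its estimates fall in the grid cell of the true parameter. As a by-product, the same two arguments show that a variant which rounds one scalar at a time has regret $\tO(d^2\sqrt T/\rho)$.
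\end{abstract}

\section{Introduction}

A randomized learning algorithm is replicable if rerunning it with the same seed on new data is likely to give the same output. \citet{impagliazzo} introduced the notion, together with the basic way to achieve it, which is to round an estimate to a randomly shifted grid.

For a bandit algorithm, the output to be reproduced is the whole action sequence. \citet{esfandiari} gave the first such algorithms, including one with regret $\tO(d^4\sqrt T/\rho^2)$ for linear bandits with infinitely many actions. \citet{komiyama} and \citet{cost} obtained sharper upper bounds, as well as lower bounds, for finitely many arms. For general action sets that may change over time, \citet{source} introduced the optimistic algorithm \RepLinUCB{} and proved that its regret is $\tO\big((d+\frac{d^3}{\rho})\sqrt T\big)$. \citet{dueling} later obtained the corresponding rate for linear dueling bandits.

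This paper simplifies the proof of the \RepLinUCB{} theorem. The only earlier proof we know is that of \citet[Appendix~D]{source}. It bounds the regret by comparing the batched confidence widths with those of a learner that updates every round, and it proves replicability by following two adaptive executions jointly. Both steps can be avoided. Our \textbf{contributions} are the following.

\begin{enumerate}
\item \textbf{Regret:} The test that ends a batch already says that the squared widths in the batch, apart from the one that fires the test, sum to at most $e-1$. The regret bound then follows from Cauchy--Schwarz (Lemma~\ref{lem:width}).
\item \textbf{Replicability:} With probability at least $1-\rho/2$, an execution plays exactly the actions it would play if it rounded $\ts$ in place of its estimates. Those actions do not depend on the rewards. Together with the first item, this proves the theorem (Theorem~\ref{thm:main}).
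\item \textbf{Scalar Rounding:} The same arguments show that a different algorithm has regret $\tO(d^2\sqrt T/\rho)$ (Theorem~\ref{thm:scalar}). This answers the question of \citet[Section~7]{source} whether the dependence on $d$ can be improved. The proof of Theorem~\ref{thm:main} does not use this result.
\end{enumerate}

\textbf{Related Techniques.} The tools we use are known. The confidence ellipsoid and the determinant test are due to \citet{aps}. The inequality $1+\tr M\le\det(I+M)$ is classical, and \citet[Lemma~29]{ruan} use it to prove a matrix form of the elliptical potential lemma. Comparing an execution with a canonical output determined by the seed goes back to \citet{impagliazzo}; see also \citet{dixon}. The closest instance is in \citet{dueling}, who analyze a finite-armed elimination algorithm through a reference execution that rounds population scores. What we add is the observation that these last two devices replace most of the analysis of \RepLinUCB.

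\section{Preliminaries}

\textbf{Linear Bandits.} Fix $\sigma,S,L,\lambda>0$ and $\delta\in(0,1)$, and write $\|x\|_V^2=x^\top Vx$. We work in the model of \citet[Section~5]{source}.

\begin{assumption}\label{asmp}
The action sets $A_1,\dots,A_T\subset\R^d$ are nonempty, compact and fixed in advance, and their elements have Euclidean norm at most $L$. Playing $a_t\in A_t$ yields $r_t=\langle a_t,\ts\rangle+\varepsilon_t$, where $\|\ts\|_2\le S$ and
\[
\E\big[e^{\nu\varepsilon_t}\mid a_1,r_1,\dots,a_{t-1},r_{t-1},a_t\big]\le e^{\sigma^2\nu^2/2}\qquad\text{for all }\nu\in\R.
\]
\end{assumption}

Let $a_t^\star$ maximize $\langle a,\ts\rangle$ over $A_t$. The regret and the largest gap are
\[
\Reg(T):=\sum_{t=1}^T\langle a_t^\star-a_t,\ts\rangle,\qquad
\Delta:=\max_{t\le T}\,\max_{a\in A_t}\,\langle a_t^\star-a,\ts\rangle\le 2LS .
\]
We use the notation
\[
V_t:=\lambda I+\sum_{s<t}a_sa_s^\top,\qquad
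D:=d\log\Big(1+\frac{TL^2}{\lambda d}\Big),\qquad B:=\lceil D\rceil,\qquad q:=e^{D/B}.
\]
The AM--GM inequality for the eigenvalues of $V_t$ gives
\begin{equation}\label{eq:amgm}
\det(V_t/\lambda)\le\Big(\frac{\tr V_t}{\lambda d}\Big)^d\le e^D=q^B\qquad(t\le T+1).
\end{equation}

\textbf{Replicability.} The seed of an algorithm is a sequence of independent uniform variables, which it draws in order. As usual, the environment sees the seed only through the actions. So each draw is independent of the history that precedes it, and the noise bound in Assumption~\ref{asmp} also holds conditionally on the seed. All ties are broken by a fixed measurable rule.

\begin{definition}[\textbf{Replicable Bandit}; \citealp{esfandiari}]
An algorithm is $\rho$-replicable if two executions on the same instance, with a common seed and independent reward noise, play different sequences $(a_1,\dots,a_T)$ with probability at most $\rho$.
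\end{definition}

\section{Replicable Ridge Regression}\label{sec:ridge}

The estimator \RepRidge{} of \citet{source} computes the ridge estimate, whitens it and rounds it. We need one standard fact about ridge estimates and one about rounding. Both are proved in Appendix~\ref{app:ridge}. The ridge estimate and its radius at level $\delta/B$ are
\[
\hth_t:=V_t^{-1}\sum_{s<t}a_sr_s,\qquad
\beta_t:=\sigma\sqrt{\log\det(V_t/\lambda)+2\log(B/\delta)}+\sqrt\lambda\,S .
\]
By \eqref{eq:amgm}, $\beta_t\le\bar\beta:=\sigma\sqrt{D+2\log(B/\delta)}+\sqrt\lambda\,S$.

\begin{lemma}[\textbf{Confidence Ellipsoid}; \citealp{aps}]\label{lem:conf}
For any algorithm, the event $\cE:=\{\|\hth_t-\ts\|_{V_t}\le\beta_t\text{ for all }t\le T\}$ has probability at least $1-\delta$.
\end{lemma}

For $\alpha>0$ and $U\in[0,1)^m$, define $Q_{\alpha,U}:\R^m\to\R^m$ by
\[
Q_{\alpha,U}(z)_j:=\alpha\big(\lfloor z_j/\alpha-U_j\rfloor+U_j+\tfrac12\big).
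\]
This is the center of the cell containing $z$ in the grid of width $\alpha$ shifted by $\alpha U$.

\begin{lemma}[\textbf{Randomized Rounding}; cf.\ \citealp{impagliazzo}]\label{lem:round}
Let $z,z'\in\R^m$ be fixed and let $U$ be uniform on $[0,1)^m$. Then
\[
\|Q_{\alpha,U}(z)-z\|_2\le\frac{\alpha\sqrt m}{2},\qquad
\P\big(Q_{\alpha,U}(z)\ne Q_{\alpha,U}(z')\big)\le\frac{\sqrt m\,\|z-z'\|_2}{\alpha}.
\]
\end{lemma}

\section{Replicable Linear Bandit}\label{sec:linear}

Algorithm~\ref{alg:main} is Algorithm~3 of \citet{source}, with the call to \RepRidge{} written out. It uses the parameters of their theorem: $B$ and $q$ as above, $\delta_b=\delta/B$ and $\rho_b=\rho/B$.

\begin{algorithm}[ht]
\caption{\RepLinUCB{} \citep{source}}\label{alg:main}
\begin{algorithmic}[1]
\STATE $\kappa\gets(\rho-2\delta)/B$, \ $b\gets0$, \ $t_0\gets1$
\FOR{$t=1,\dots,T$}
  \IF{$t=t_b$}
    \STATE $\alpha_b\gets2\sqrt d\,\beta_t/\kappa$, \ $\tb_b\gets\beta_t(1+d/\kappa)$, and draw $U_b$ uniformly from $[0,1)^d$
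    \STATE $\tth_b\gets V_t^{-1/2}\,Q_{\alpha_b,U_b}\big(V_t^{1/2}\hth_t\big)$ \algc{\RepRidge} \label{line:round}
  \ENDIF
  \STATE Play a maximizer $a_t\in A_t$ of $f_b(a):=\langle a,\tth_b\rangle+\tb_b\|a\|_{V_{t_b}^{-1}}$ and observe $r_t$
  \STATE If $b\le B-2$ and $\det V_{t+1}>q\det V_{t_b}$, set $b\gets b+1$ and $t_b\gets t+1$ \algc{New batch} \label{line:test}
\ENDFOR
\end{algorithmic}
\end{algorithm}

The next theorem is the result of \citet[Section~5]{source} with explicit constants. Its proof is in Appendix~\ref{app:linear}.

\begin{theorem}[\textbf{Replicability and Regret of} \RepLinUCB]\label{thm:main}
Suppose Assumption~\ref{asmp} holds, let $\rho\in(3\delta,1)$, and put
\[
\Gamma:=\Big(\sigma\sqrt{D+\log(B/\delta)}+\sqrt\lambda\,S\Big)\Big(1+\frac{dB}{\rho}\Big).
\]
Then Algorithm~\ref{alg:main} is $\rho$-replicable, and with probability at least $1-\delta$,
\[
\Reg(T)\le12\,\Gamma\sqrt{TD}+\Delta\min\{T,D\}.
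\]
In particular, $\Reg(T)\le C\,\Gamma\sqrt{TD}$ with $C=12+\Delta/\Gamma\le12+2L/\sqrt\lambda$.
\end{theorem}

\begin{remark}[\textbf{The Constant}]
The bound $C\,\Gamma\sqrt{TD}$ is exactly the one stated by \citet{source}. Their proof takes $\Delta\le1$ and absorbs $\max\{1,2\max_b\tb_b\}$ into a multiple of $\Gamma$, so its constant is absolute when $\Gamma$ is bounded below. Under these conventions our $C$ is absolute as well. Without them, $C\le14$ whenever $\lambda\ge L^2$.

No proof can give an absolute constant for all parameters. Take $T=1$, $d=2$, $A_1=\{e_1,e_2\}$, $L=S=1$ and $\sigma=\sqrt\lambda$. For one of the choices $\ts\in\{e_1,e_2\}$, the regret is $1$ with probability at least $1/2>\delta$, whereas $\Gamma\sqrt D\to0$ as $\lambda\to0$.
\end{remark}

\begin{remark}[\textbf{Comparison with the Original Proof}]
Both proofs use \eqref{eq:amgm}, the two facts of Section~\ref{sec:ridge} and the usual optimism inequality. The table lists the remaining steps of \citet[Appendix~D]{source} and what becomes of them here.
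\begin{center}
\small
\begin{tabular}{@{}p{0.54\textwidth}p{0.40\textwidth}@{}}
\toprule
Original proof & This proof\\
\midrule
Spectral comparison of $\|a_t\|_{V_{t_b}^{-1}}$ with $\|a_t\|_{V_t^{-1}}$ & Not needed\\[3pt]
Elliptical potential lemma for the truncated $\|a_t\|_{V_t^{-1}}$ & The single display \eqref{eq:trace}\\[3pt]
Separate bound for the last batch when all $B$ are used & The condition $b\le B-2$ never binds\\[3pt]
Confidence events for each batch and each execution & The one event $\cE$\\[3pt]
Joint analysis of two executions and their batch times & One execution, compared with $\ts$\\
\bottomrule
\end{tabular}
\end{center}
\end{remark}

\section{Replicable Linear Bandit with Scalar Rounding}\label{sec:scalar}

Comparing with $\ts$ has a further benefit. An execution that rounds $\ts$ has a design determined by the seed. Along such a design, a normalized linear functional of the ridge estimate has expected error at most $\sigma+\sqrt\lambda S$, with no factor $\sqrt d$. Algorithm~\ref{alg:scalar} exploits this. It keeps a second ridge regression $(W,h)$, built only from rounded scalars, and queries a new scalar only in a direction where $W$ has fallen behind $V_t$. It rounds at most $D$ numbers in total, whereas Algorithm~\ref{alg:main} rounds up to $dB$.

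\begin{algorithm}[ht]
\caption{Linear UCB with Scalar Rounding (\ScalarUCB)}\label{alg:scalar}
\begin{algorithmic}[1]
\STATE $\alpha\gets2(\sigma+\sqrt\lambda S)D/\rho$, \ $R\gets\sqrt D\,(\bar\beta+\alpha/2)+\sqrt\lambda S$, \ $W\gets\lambda I$, \ $h\gets0$
\FOR{$t=1,\dots,T$}
  \WHILE{$\max\{\|x\|_{W^{-1}}:\|x\|_{V_t^{-1}}=1\}>3$}
    \STATE Let $x$ be a maximizer, and draw $U$ uniformly from $[0,1)$
    \STATE $y\gets Q_{\alpha,U}(\langle x,\hth_t\rangle)$, \ $W\gets W+xx^\top$, \ $h\gets h+yx$ \algc{One query} \label{line:query}
  \ENDWHILE
  \STATE Play a maximizer $a_t\in A_t$ of $\langle a,W^{-1}h\rangle+R\|a\|_{W^{-1}}$ and observe $r_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\textbf{Replicability and Regret of} \ScalarUCB]\label{thm:scalar}
Suppose Assumption~\ref{asmp} holds and let $\rho\in(0,1)$. Then Algorithm~\ref{alg:scalar} is $\rho$-replicable, and with probability at least $1-\delta$,
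\[
\Reg(T)\le9R\sqrt{TD}+\Delta\min\{T,D\}.
\]
For fixed $\sigma,S,L,\lambda$, this is $\tO(d^2\sqrt T/\rho)$.
\end{theorem}

The proof is in Appendix~\ref{app:scalar}.

\section{Conclusion}

Beyond standard facts on ridge regression, rounding and optimism, the guarantee for \RepLinUCB{} needs only a trace bound in each batch and a comparison of each estimate with $\ts$. The same two steps, applied to scalar rounding, save a factor of $d$ in the regret. We have not revisited the multi-armed and generalized linear results of \citet{source}, and we do not know whether the factor $d^2$ in Theorem~\ref{thm:scalar} is optimal.

\clearpage
\appendix

\section{Replicable Ridge Regression Proofs}\label{app:ridge}

These are the standard arguments, included to make the paper self-contained. The first is the method of mixtures \citep{pena,aps}. It uses Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches a level $c$ with probability at most $1/c$.

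\begin{proof}[Proof of Lemma~\ref{lem:conf}]
Let $\xi_t:=\sigma^{-1}\sum_{s<t}a_s\varepsilon_s$. By Assumption~\ref{asmp}, for each $x\in\R^d$ the process $\exp\big(\langle x,\xi_t\rangle-\frac12\sum_{s<t}\langle x,a_s\rangle^2\big)$ is a nonnegative supermartingale started at $1$. So is its average over $x\sim N(0,I/\lambda)$, which by completing the square equals
\[
\det(V_t/\lambda)^{-1/2}\exp\big(\tfrac12\|\xi_t\|_{V_t^{-1}}^2\big).
\]
With probability at least $1-\delta/B\ge1-\delta$, this stays below $B/\delta$ for all $t$. In that case, since $V_t(\hth_t-\ts)=\sigma\xi_t-\lambda\ts$ and $V_t\succeq\lambda I$, we get $\|\hth_t-\ts\|_{V_t}\le\sigma\|\xi_t\|_{V_t^{-1}}+\sqrt\lambda S\le\beta_t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Rounding moves each coordinate by at most $\alpha/2$. The numbers $z_j$ and $z_j'$ round differently only if a point of $\alpha(U_j+\mathbb Z)$ lies between them, and the expected number of such points is $|z_j-z_j'|/\alpha$. Sum over $j$ and use $\|z-z'\|_1\le\sqrt m\,\|z-z'\|_2$.
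\end{proof}

\section{Replicable Linear Bandit Proof}\label{app:linear}

\begin{lemma}[\textbf{Widths in a Batch}]\label{lem:width}
Split any vectors $a_1,\dots,a_T$ of norm at most $L$ into batches by Line~\ref{line:test} of Algorithm~\ref{alg:main}, and let $w_t:=\|a_t\|_{V_{t_b}^{-1}}$ for $t$ in batch $b$. Then for every $c\ge0$,
\[
\sum_{t=1}^T\min\{\Delta,c\,w_t\}\le c\sqrt{2TD}+\Delta\min\{T,D\}.
\]
\end{lemma}

\begin{proof}
Call a round $t$ of batch $b$ \emph{closing} if $\det V_{t+1}>q\det V_{t_b}$. For such a round $\det(V_{t+1}/\lambda)>q^{b+1}$, so $b\le B-2$ by \eqref{eq:amgm}. Hence every closing round ends its batch, and there are at most $B-1<D$ of them. They contribute at most $\Delta\min\{T,D\}$.

The other rounds of batch $b$, if there are any, form an interval $t_b,\dots,s$. Put $V=V_{t_b}$ and $M=\sum_{t=t_b}^sV^{-1/2}a_ta_t^\top V^{-1/2}$. The eigenvalues $\mu_i$ of $M$ are nonnegative, so $1+\sum_i\mu_i\le\prod_i(1+\mu_i)$. Since $s$ is not closing, this gives
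\begin{equation}\label{eq:trace}
1+\sum_{t=t_b}^sw_t^2=1+\tr M\le\det(I+M)=\frac{\det V_{s+1}}{\det V_{t_b}}\le q .
\end{equation}
There are at most $B$ batches, so over all non-closing rounds $\sum w_t^2\le B(e^{D/B}-1)\le2D$, as $e^x-1\le2x$ on $[0,1]$. By Cauchy--Schwarz these rounds contribute at most $c\sqrt{2TD}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Step 1: Regret.}
On $\cE$, Lemma~\ref{lem:round} gives $\|\tth_b-\ts\|_{V_{t_b}}\le\beta_{t_b}+\alpha_b\sqrt d/2=\tb_b$ for every batch $b$. Hence $|\langle a,\tth_b-\ts\rangle|\le\tb_b\|a\|_{V_{t_b}^{-1}}$ for all $a$, and for $t$ in batch $b$,
\begin{equation}\label{eq:opt}
\langle a_t^\star,\ts\rangle\le f_b(a_t^\star)\le f_b(a_t)\le\langle a_t,\ts\rangle+2\tb_b\,w_t .
\end{equation}
Since $\beta_{t_b}\le\bar\beta$ and $\kappa\ge\rho/(3B)$, we have $\tb_b\le3\sqrt2\,\Gamma$. Lemma~\ref{lem:width} with $c=6\sqrt2\,\Gamma$ now gives the regret bound on $\cE$. The last sentence of the theorem follows from $\min\{T,D\}\le\sqrt{TD}$, $\Delta\le2LS$ and $\Gamma\ge\sqrt\lambda S$.

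\paragraph{Step 2: Replicability.}
Consider one execution. Say that batch $b$ \emph{misses} if it takes place and
\[
Q_{\alpha_b,U_b}\big(V_{t_b}^{1/2}\hth_{t_b}\big)\ne Q_{\alpha_b,U_b}\big(V_{t_b}^{1/2}\ts\big).
\]
Condition on the history just before $U_b$ is drawn. This fixes $\alpha_b$ and both points, and $U_b$ remains uniform. If the points are more than $\beta_{t_b}$ apart, then $\cE$ fails. Otherwise, by Lemma~\ref{lem:round}, a miss has conditional probability at most $\sqrt d\,\beta_{t_b}/\alpha_b=\kappa/2$. Thus $\P(\cE\text{ holds and batch $b$ misses})\le\kappa/2$, and
\[
\P(\text{some batch misses})\le\delta+B\kappa/2=\rho/2 .
\]
Define the \emph{reference execution} to be Algorithm~\ref{alg:main} with the same seed and with $\ts$ in place of $\hth_t$ in Line~\ref{line:round}. Rewards enter the algorithm only through that line. So the reference actions are determined by the seed and the instance, and by induction on $t$ an execution with no miss plays exactly these actions. Two executions with a common seed can therefore differ only if one of them has a miss, which has probability at most $\rho$. \qed

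\section{Scalar Rounding Proof}\label{app:scalar}

\subsection{Proof of Theorem~\ref{thm:scalar}}

Let $(x_k,y_k)$ be the pair produced by the $k$-th query in Line~\ref{line:query} of Algorithm~\ref{alg:scalar}.

\paragraph{Step 1: There are at most $D$ queries.}
Recall that $\det(A+xx^\top)=(1+\|x\|_{A^{-1}}^2)\det A$ for $A\succ0$. Consider a moment in round $t$ when $k$ queries have been made. Each of them multiplied $\det W$ by at least $10$. Also $\|x_i\|_{V_t^{-1}}\le1$ for $i\le k$, so adding $x_ix_i^\top$ to a matrix $A\succeq V_t$ at most doubles its determinant. By \eqref{eq:amgm},
\[
10^k\lambda^d\le\det W\le\det\Big(V_t+\sum_{i\le k}x_ix_i^\top\Big)\le2^ke^D\lambda^d .
\]
Hence $k\le D$. In particular the loop ends, and then $\|a\|_{W^{-1}}\le3\|a\|_{V_t^{-1}}$ for all $a$.

\paragraph{Step 2: Regret.}
On $\cE$, each error $\eta_i:=y_i-\langle x_i,\ts\rangle$ satisfies $|\eta_i|\le\bar\beta+\alpha/2$. We treat these errors as arbitrary, as in misspecified regression \citep{zanette}. Let the rows of $X$ be the vectors $x_i^\top$ queried so far. Then $W=\lambda I+X^\top X$, so $XW^{-1}X^\top\preceq I$ and
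\[
\|W^{-1}h-\ts\|_W=\|X^\top\eta-\lambda\ts\|_{W^{-1}}\le\|\eta\|_2+\sqrt\lambda S\le R .
\]
As in \eqref{eq:opt}, the regret in round $t$ is at most $2R\|a_t\|_{W^{-1}}\le6R\|a_t\|_{V_t^{-1}}\le6R\,w_t$, where $w_t$ is defined from the played actions as in Lemma~\ref{lem:width}. That lemma with $c=6R$ gives the regret bound, since $6\sqrt2<9$.

\paragraph{Step 3: Replicability.}
Say that a query $x$ in round $t$ misses if $\langle x,\hth_t\rangle$ and $\langle x,\ts\rangle$ round differently. The reference execution uses $\ts$ in place of $\hth_t$ in Line~\ref{line:query}. Mark its quantities by $\circ$; they are functions of the seed. As before, it suffices to show that a real execution has a miss with probability at most $\rho/2$.

If the reference execution makes a $k$-th query, in round $\tau$ say, put
\[
Z_k:=\Big\langle x_k^\circ,\ (V_\tau^\circ)^{-1}\Big(\sum_{s<\tau}a_s^\circ\varepsilon_s-\lambda\ts\Big)\Big\rangle,
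\]
where $\varepsilon_s$ is the noise of the real execution. Otherwise put $Z_k:=0$. Given the seed, the $\varepsilon_s$ are martingale differences with variance at most $\sigma^2$. Their coefficients in $Z_k$ are then constants, whose squares sum to at most $\|x_k^\circ\|^2_{(V_\tau^\circ)^{-1}}=1$. The term containing $\ts$ is at most $\sqrt\lambda S$ in absolute value. Therefore $\E|Z_k|\le\sigma+\sqrt\lambda S$.

Let $F_k$ be the event that the real execution reaches a $k$-th query with no earlier miss. On $F_k$ it agrees with the reference execution up to that moment, so the error $\langle x_k,\hth_\tau-\ts\rangle$ of this query equals $Z_k$. Both $F_k$ and this error are determined before the $k$-th shift is drawn. Lemma~\ref{lem:round} with $m=1$ gives
\[
\P(F_k\text{ holds and query $k$ misses})\le\frac{\E\big[\mathbf 1_{F_k}|Z_k|\big]}{\alpha}\le\frac{\sigma+\sqrt\lambda S}{\alpha}=\frac{\rho}{2D}.
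\]
Summing over $1\le k\le D$ completes the proof. \qed

\end{document}
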